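# A Short Proof of the Mean-Squared Deviation of Exact Subspace Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact subspace diffusion is a bias-corrected algorithm for decentralized multitask learning, due to Wadehra, Nassif and Vlaski. Their main theorem gives its steady-state mean-squared deviation to first order in the step-size. Results of this kind are usually proved by transforming a primal-dual recursion, comparing it with a long-term model, and approximating the inverse of a block Kronecker matrix. We give a complete proof that needs none of these steps. The algorithm is the real part of an ordinary diffusion recursion with a complex combination matrix, and in this form the theorem follows from three scalar inequalities. The argument uses the original assumptions and gives an explicit order for the remainder.

## 1. Introduction

Suppose that each of $K$ agents holds a risk $J_k:\mathbb R^M\to\mathbb R$, which it can access only through noisy gradients. In subspace constrained multitask learning, the agents seek
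$$
w^\star\triangleq\arg\min_{w\in\mathcal R(\mathcal U)}\mathcal J(w),\qquad \mathcal J(w)\triangleq\sum_{k=1}^K J_k(w_k).\tag{1}
$$
Here $w=\mathrm{col}\{w_k\}$, and $\mathcal R(\mathcal U)$ is the range of a matrix $\mathcal U\in\mathbb R^{KM\times P}$ of rank $P$. Non-cooperative learning corresponds to $\mathcal U=I$, and consensus optimization to $\mathcal U=\mathbf 1_K\otimes I_M$.

Wadehra, Nassif and Vlaski [1] introduced exact subspace diffusion for (1). Their Theorem 1 concerns one local update per exchange. It gives two expressions for the steady-state error, a matrix series and a closed form, with the details of the proof omitted. We prove both expressions from first principles.

## 2. Problem Formulation and Related Works

### 2.1. Network Model and Algorithm

Let $\mathcal P$ be the orthogonal projector onto $\mathcal R(\mathcal U)$, and let $\mathcal P^\perp\triangleq I-\mathcal P$. Communication is described by a real symmetric matrix $\mathcal A$ with
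$$
\mathcal A\mathcal P=\mathcal P\mathcal A=\mathcal P,\qquad \lambda_{\mathcal A}\triangleq\rho(\mathcal A-\mathcal P)<1.\tag{2}
$$
The sparsity pattern of $\mathcal A$ plays no role in the analysis. Put $\overline{\mathcal A}\triangleq\frac12(I+\mathcal A)$. The algorithm of [1] starts from any $\psi_0=w_0$, either deterministic or with a finite fourth moment, and iterates
$$
\psi_i=w_{i-1}-\mu\big(\nabla\mathcal J(w_{i-1})+s_i\big),\qquad
w_i=\overline{\mathcal A}\,(w_{i-1}+\psi_i-\psi_{i-1}),\tag{3}
$$
where $s_i=\mathrm{col}\{s_{k,i}\}$ is the gradient noise.

### 2.2. Analyses Based on Long-Term Models

We know of no complete published proof for (3) with a general subspace. The two closest proofs both follow the method of [2].

Nassif, Vlaski and Sayed [3] treat a general subspace for diffusion without bias-correction. They establish second-order and fourth-order stability, introduce a linear long-term model, and bound its distance to the true iterates. They then evaluate the model through a low-rank approximation of the inverse of a $(KM)^2\times(KM)^2$ matrix. This is the route indicated in [1].

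Yuan, Alghunaim, Ying and Sayed [4] treat exact diffusion [5], which is the consensus case of (3). They diagonalize a non-normal $2KM\times2KM$ primal-dual matrix, analyze the resulting coupled recursions, and then pass to approximate error dynamics.

### 2.3. Primal-Dual and Markov Chain Analyses

The complex eigenvalues of exact diffusion are well known, and are used in [4]–[7]. Contractions in a weighted primal-dual norm appear in the analyses of NIDS [8] and ProxSkip [9]. Inequality (12) below is a version of that idea.

First-order covariance expansions without a long-term model have been obtained for Scaffold [10] and for decentralized stochastic gradient descent [11]. These works first construct a stationary distribution, using smoothness of the individual stochastic gradients, which [1] does not assume. We also expand the second moment directly, but need no stationary distribution.

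Relative to these works, the proof is simplified in three places:

- The primal and dual errors form one complex vector, on which the noiseless iteration contracts the Euclidean norm. No similarity transformation or coupled system of inequalities is needed.
- The error is computed along the eigenvectors of the restricted Hessian, one scalar at a time. This replaces the long-term model and its approximation theorem.
- The matrix series is, up to a negligible transposition, the error of another recursion of the same form. One lemma therefore evaluates both, without Kronecker products.

## 3. Algorithm Reformulation

Optimality in (1) means that $b\triangleq\nabla\mathcal J(w^\star)$ satisfies $\mathcal Pb=0$. Write $j=\sqrt{-1}$ and
$$
e_i\triangleq w_i-w^\star,\qquad h(e)\triangleq\nabla\mathcal J(w^\star+e)-b .
$$

**Lemma 1 (Complex form).** *There are vectors $x_i\in\mathbb C^{KM}$ such that*
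$$
x_i=\mathcal T\big(x_{i-1}-\mu h(e_{i-1})-\mu s_i\big),\qquad e_i=\mathrm{Re}\,x_i,\qquad \mathcal Px_0\text{ is real}.\tag{4}
$$
*Here $\mathrm{Im}\,x_0$ is deterministic, and $\mathcal T$ is a complex matrix, independent of $\mu$, with*
$$
\mathcal T\mathcal P=\mathcal P\mathcal T=\mathcal P,\qquad q\triangleq\|\mathcal T\mathcal P^\perp\|<1.\tag{5}
$$

*Proof.* By (2), $\overline{\mathcal A}$ is the identity on $\mathcal R(\mathcal U)$, and its eigenvalues on $\mathcal R(\mathcal U)^\perp$ lie in $(0,1)$. Define
$$
\mathcal D\triangleq\big(\overline{\mathcal A}-\overline{\mathcal A}^2\big)^{1/2},\qquad \mathcal T\triangleq\overline{\mathcal A}+j\mathcal D .
$$
In an orthonormal eigenbasis of $\overline{\mathcal A}$, the matrix $\mathcal T$ is diagonal. An eigenvalue $\lambda$ of $\overline{\mathcal A}$ gives the entry $\lambda+j\sqrt{\lambda-\lambda^2}$, whose modulus is $\sqrt\lambda$. This proves (5).

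Set $\widetilde\psi_i\triangleq\psi_i-w^\star+\mu b$. Since $\overline{\mathcal A}w^\star=w^\star$, recursion (3) reads
$$
\widetilde\psi_i=e_{i-1}-\mu h(e_{i-1})-\mu s_i,\qquad
e_i=\overline{\mathcal A}\widetilde\psi_i-\overline{\mathcal A}(\widetilde\psi_{i-1}-e_{i-1}).\tag{6}
$$
The vector $\overline{\mathcal A}(\widetilde\psi_0-e_0)=\mu\overline{\mathcal A}b$ lies in $\mathcal R(\mathcal U)^\perp$, where $\mathcal D$ is invertible. It therefore equals $\mathcal Dz_0$ for some real $z_0$ with $\mathcal Pz_0=0$.

Define $z_i\triangleq\mathcal D\widetilde\psi_i+\overline{\mathcal A}z_{i-1}$. We claim that $\mathcal Dz_i=\overline{\mathcal A}(\widetilde\psi_i-e_i)$ for all $i$. If this holds at time $i-1$, then (6) gives $e_i=\overline{\mathcal A}\widetilde\psi_i-\mathcal Dz_{i-1}$, and so
$$
\mathcal Dz_i=\big(\overline{\mathcal A}-\overline{\mathcal A}^2\big)\widetilde\psi_i+\overline{\mathcal A}\mathcal Dz_{i-1}=\overline{\mathcal A}(\widetilde\psi_i-e_i).
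$$
The formulas for $e_i$ and $z_i$ are the real and imaginary parts of $e_i+jz_i=\mathcal T(\widetilde\psi_i+jz_{i-1})$. Take $x_i=e_i+jz_i$. ∎

## 4. Convergence Analysis

We analyze an arbitrary recursion of the form (4)–(5), with $x_0$ having a finite fourth moment and $w_i\triangleq w^\star+e_i$. This will let us use the result twice.

For a random vector, write $\|x\|_p\triangleq(\mathbb E\|x\|^p)^{1/p}$. For a sequence, $m_i=O(\mu^c)$ means that $\limsup_i|m_i|\le C\mu^c$ for all small $\mu$, with $C$ independent of $\mu$. Each of our three estimates ends with the following geometric-series bound, valid for finite $m_i\ge0$ and $0<\epsilon\le1$:
$$
m_i\le(1-\epsilon)m_{i-1}+d_i\quad\Longrightarrow\quad\limsup_i m_i\le\epsilon^{-1}\limsup_i d_i.\tag{7}
$$

### 4.1. Stability

Assumptions 1–4 below are those of [1], regrouped and written with constants common to all agents. The second-moment noise bound of [1] is left out, because the fourth-moment bound implies it.

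The noise in [1] is Markovian, so conditioning on the current iterate stands for conditioning on the past. We make this explicit, as in [3], [4], by conditioning on the history $\mathcal F_{i-1}$ generated by the initialization and $s_1,\dots,s_{i-1}$.

**Assumption 1 (Risks).** *Each $J_k$ is $\nu$-strongly convex, with $\nu>0$, and has a $\delta$-Lipschitz gradient.*

**Assumption 2 (Noise moments).** *For each $k$, $\mathbb E[s_{k,i}\mid\mathcal F_{i-1}]=0$ and*
$$
\mathbb E\big[\|s_{k,i}\|^4\mid\mathcal F_{i-1}\big]\le\beta_4^4\|w_{k,i-1}-w_k^\star\|^4+\sigma_4^4.
$$

For real $e$ and $\mu\delta^2\le\nu$, Assumption 1 gives
$$
\|e-\mu h(e)\|^2\le(1-2\mu\nu+\mu^2\delta^2)\|e\|^2\le(1-\mu\nu)\|e\|^2.\tag{8}
$$
Since $\|s_i\|^4\le K\sum_k\|s_{k,i}\|^4$, Assumption 2 gives
$$
\|s_i\|_4^2\le\beta^2\|e_{i-1}\|_4^2+\sigma^2,\qquad \beta^2\triangleq\sqrt K\beta_4^2,\quad\sigma^2\triangleq K\sigma_4^2.\tag{9}
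$$

We also use a standard martingale inequality (see [2], [12] for versions). If the complex random vectors $v,s$ have finite fourth moments and $\mathbb E[s\mid v]=0$, then
$$
\|v+s\|_4^2\le\|v\|_4^2+4\|s\|_4^2.\tag{10}
$$
To check it, square the identity $\|v+s\|^2=\|v\|^2+2\,\mathrm{Re}(v^*s)+\|s\|^2$. The term linear in $s$ has mean zero. Using $4\|v\|\|s\|^3\le2\|v\|^2\|s\|^2+2\|s\|^4$ and Cauchy–Schwarz, we get
$$
\mathbb E\|v+s\|^4\le\mathbb E\big[\|v\|^4+8\|v\|^2\|s\|^2+3\|s\|^4\big]\le\big(\|v\|_4^2+4\|s\|_4^2\big)^2.
$$

**Lemma 2 (Stability).** *Under Assumptions 1–2, any recursion (4)–(5) satisfies*
$$
\|x_i\|_4=O(\mu^{1/2}),\qquad\|\mathcal P^\perp x_i\|_4=O(\mu).\tag{11}
$$

*Proof.* Take $\mu$ so small that $\mu\delta^2\le\nu$, $8\mu\beta^2\le\nu$ and $q^2\le1-\mu\nu$. Let $y_i\triangleq x_{i-1}-\mu h(e_{i-1})-\mu s_i$, so that $x_i=\mathcal Ty_i$. By (5),
$$
\mathcal Px_i=\mathcal Py_i,\qquad\|\mathcal P^\perp x_i\|\le q\|\mathcal P^\perp y_i\|,\qquad\|e_i\|\le\|x_i\|\le\|y_i\|.
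$$
By induction $\mathcal Px_i$ is real, so the imaginary part of $x_i$ is that of $\mathcal P^\perp x_i$. Thus the gradient step contracts the real part, while the imaginary part lies in the component that $\mathcal T$ has just contracted. Precisely, (8) gives, for $i\ge1$,
$$
\begin{aligned}
\|x_i-\mu h(e_i)\|^2&\le(1-\mu\nu)\|\mathrm{Re}\,x_i\|^2+\|\mathrm{Im}\,x_i\|^2\\
&\le(1-\mu\nu)\|\mathcal Px_i\|^2+\|\mathcal P^\perp x_i\|^2\\
&\le(1-\mu\nu)\|y_i\|^2 .
\end{aligned}\tag{12}
$$
Adding the noise by means of (10) and (9), we obtain
$$
\|y_{i+1}\|_4^2\le(1-\mu\nu+4\mu^2\beta^2)\|y_i\|_4^2+4\mu^2\sigma^2\le\Big(1-\frac{\mu\nu}2\Big)\|y_i\|_4^2+4\mu^2\sigma^2 .
$$
These moments are all finite, since $\|y_1\|_4$ is. By (7), $\limsup_i\|x_i\|_4^2\le8\mu\sigma^2/\nu$. Next, the triangle inequality gives
$$
\|\mathcal P^\perp x_i\|_4\le q\|\mathcal P^\perp x_{i-1}\|_4+\mu\big(\delta\|e_{i-1}\|_4+\|s_i\|_4\big).
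$$
The last term is $O(\mu)$ by (9) and the first bound. A second use of (7) completes the proof. ∎

### 4.2. Performance

**Assumption 3 (Hessians).** *Each $J_k$ is twice differentiable, and $\|\nabla^2J_k(v)-\nabla^2J_k(w_k^\star)\|\le\kappa_H\|v-w_k^\star\|$ for all $v$.*

**Assumption 4 (Noise covariance).** *The noises of distinct agents are conditionally uncorrelated, and $\mathbb E[s_{k,i}s_{k,i}^{\mathsf T}\mid\mathcal F_{i-1}]=R_{s,k}(w_{k,i-1})$. For some $0<\gamma\le4$ and all $v$,*
$$
\|R_{s,k}(v)-R_{s,k}(w_k^\star)\|\le\kappa\|v-w_k^\star\|^\gamma.
$$

Let $\mathcal H^\star\triangleq\mathrm{diag}\{\nabla^2J_k(w_k^\star)\}$ and $\mathcal R_s^\star\triangleq\mathrm{diag}\{R_{s,k}(w_k^\star)\}$. Assumption 1 implies $\nu I\preceq\mathcal H^\star\preceq\delta I$. Integrating the Hessian along a segment, and using Jensen's inequality with $\gamma\le4$, we obtain respectively
$$
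\|h(e)-\mathcal H^\star e\|\le\kappa_H\|e\|^2,\qquad\|\mathbb E\,s_is_i^{\mathsf T}-\mathcal R_s^\star\|\le\kappa\|e_{i-1}\|_4^\gamma.\tag{13}
$$
Define
$$
\tau\triangleq\tfrac12\mathrm{Tr}\Big((\mathcal U^{\mathsf T}\mathcal H^\star\mathcal U)^{-1}\mathcal U^{\mathsf T}\mathcal R_s^\star\mathcal U\Big),\qquad\theta\triangleq\tfrac12\min\{1,\gamma\}.
$$

**Lemma 3 (Steady-state error).** *Under Assumptions 1–4, any recursion (4)–(5) satisfies $\mathbb E\|e_i\|^2=\mu\tau+O(\mu^{1+\theta})$.*

*Proof.* Replacing $\mathcal U$ by $\mathcal US$, with $S$ invertible, changes neither $\mathcal P$ nor $\tau$. We may therefore assume that the columns $u_p$ of $\mathcal U$ are orthonormal and that $\mathcal U^{\mathsf T}\mathcal H^\star\mathcal U=\mathrm{diag}\{\eta_p\}$, with $\nu\le\eta_p\le\delta$. Then
$$
\tau=\sum_{p=1}^P\frac{u_p^{\mathsf T}\mathcal R_s^\star u_p}{2\eta_p},\qquad
\mathbb E\|e_i\|^2=\sum_{p=1}^P\mathbb E(u_p^{\mathsf T}e_i)^2+O(\mu^2),\tag{14}
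$$
where the remainder is $\mathbb E\|\mathcal P^\perp e_i\|^2$, bounded by (11).

Fix $p$, drop it from the notation, and let $a_i\triangleq u^{\mathsf T}e_i=u^{\mathsf T}x_i$. Multiply (4) by $u^{\mathsf T}$. Since $u^{\mathsf T}\mathcal T=u^{\mathsf T}$ and $u^{\mathsf T}\mathcal H^\star\mathcal P=\eta u^{\mathsf T}$, we find
$$
a_{i+1}=(1-\mu\eta)a_i-\mu r_i-\mu u^{\mathsf T}s_{i+1},\qquad
r_i\triangleq u^{\mathsf T}\big(h(e_i)-\mathcal H^\star e_i\big)+u^{\mathsf T}\mathcal H^\star\mathcal P^\perp e_i .
$$
By (11) and (13),
$$
\|a_i\|_2=O(\mu^{1/2}),\qquad\|r_i\|_2\le\kappa_H\|x_i\|_4^2+\delta\|\mathcal P^\perp x_i\|_4=O(\mu).
$$
The noise $s_{i+1}$ is uncorrelated with $a_i$ and $r_i$. Squaring, and applying Cauchy–Schwarz and (13), gives
$$
\begin{aligned}
\mathbb Ea_{i+1}^2&=(1-\mu\eta)^2\,\mathbb Ea_i^2+O(\mu^{5/2})+\mu^2\big(u^{\mathsf T}\mathcal R_s^\star u+O(\mu^{\gamma/2})\big)\\
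&=(1-2\mu\eta)\,\mathbb Ea_i^2+\mu^2u^{\mathsf T}\mathcal R_s^\star u+O(\mu^{2+\theta}).
\end{aligned}
$$
For $2\mu\delta\le1$, the quantity $m_i\triangleq\big|\mathbb Ea_i^2-\mu\,u^{\mathsf T}\mathcal R_s^\star u/(2\eta)\big|$ therefore obeys
$$
m_{i+1}\le(1-2\mu\eta)m_i+O(\mu^{2+\theta}).
$$
By (7), $m_i=O(\mu^{1+\theta})$. Summing over $p$ in (14) proves the claim. ∎

We can now prove the main theorem of [1]. Its statement there omits the factor $1/K$ on the left-hand side. We restore it, in agreement with the definition of the network deviation in [3, Eq. (12)]. Section 5 shows that the factor is necessary.

**Theorem 1 (Mean-squared deviation).** *Let $\mathcal C\triangleq\mathcal A(I-\mu\mathcal H^\star)$ and $\mathcal Y\triangleq\mathcal A\mathcal R_s^\star\mathcal A$. Under (2) and Assumptions 1–4, the iterates (3) satisfy*
$$
\limsup_{i\to\infty}\frac1K\mathbb E\|w^\star-w_i\|^2=\frac{\mu^2}K\mathrm{Tr}\Big(\sum_{n=0}^\infty\mathcal C^n\mathcal Y\mathcal C^n\Big)+O(\mu^{1+\theta})\tag{15}
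$$
*and*
$$
\limsup_{i\to\infty}\frac1K\mathbb E\|w^\star-w_i\|^2=\frac\mu{2K}\mathrm{Tr}\Big((\mathcal U^{\mathsf T}\mathcal H^\star\mathcal U)^{-1}\mathcal U^{\mathsf T}\mathcal R_s^\star\mathcal U\Big)+O(\mu^{1+\theta}).\tag{16}
$$
*In particular, both remainders are $o(\mu)$. The same relations hold for the limit inferior, and (15) also holds with $(\mathcal C^{\mathsf T})^n$ as its last factor.*

*Proof.* Lemmas 1 and 3 give (16), for both the upper and the lower limit. It remains to show that $\mu^2$ times the trace of either series equals $\mu\tau+O(\mu^{1+\theta})$. Both series converge for $\mu\delta\le1$, because then $\|\mathcal C\|\le1-\mu\nu$.

Consider (4) with $\mathcal T=\mathcal A$, $x_0=0$, quadratic risks for which $h(e)=\mathcal H^\star e$, and independent noise $s_i\sim\mathcal N(0,\mathcal R_s^\star)$. Condition (5) and Assumptions 1–4 hold, with the same $\tau$ and $\gamma$. The recursion is $x_i=\mathcal Cx_{i-1}-\mu\mathcal As_i$, so Lemma 3 yields
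$$
\mu^2\,\mathrm{Tr}\Big(\sum_{n=0}^\infty\mathcal C^n\mathcal Y(\mathcal C^{\mathsf T})^n\Big)=\lim_{i\to\infty}\mathbb E\|x_i\|^2=\mu\tau+O(\mu^{1+\theta}).\tag{17}
$$
Finally, the identity $(\mathcal C^{\mathsf T})^n(I-\mu\mathcal H^\star)=(I-\mu\mathcal H^\star)\mathcal C^n$ implies
$$
\|(\mathcal C^{\mathsf T})^n-\mathcal C^n\|\le2\mu\delta(1-\mu\nu)^n.
$$
Removing the transpose therefore changes the left-hand side of (17) by at most $2\mu^3\delta KM\|\mathcal Y\|\sum_n(1-\mu\nu)^{2n}=O(\mu^2)$. This proves (15). ∎

The proof also explains why the network does not appear in (16). Centralized projected stochastic gradient descent is recursion (4) with $\mathcal T=\mathcal P$, and Lemma 3 gives the same leading term for every $\mathcal T$ satisfying (5).

## 5. Illustrative Example

A case that can be solved exactly confirms the normalization. Let $M=1$, $\mathcal U=\mathcal A=I_K$ and $J_k(w_k)=w_k^2/2$, with independent standard Gaussian noise. Then (3) reduces to $w_i=(1-\mu)w_{i-1}-\mu s_i$, and for $0<\mu<2$,
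$$
\lim_{i\to\infty}\mathbb E\|w^\star-w_i\|^2=\frac{K\mu}{2-\mu}.
$$
The leading terms in (15) and (16) are $\mu/(2-\mu)$ and $\mu/2$. They describe the error per agent, as Theorem 1 states, and the total error is $K$ times larger.

## 6. Conclusion

The bias-correction in exact subspace diffusion amounts to adding an imaginary part to the combination matrix. In this form, three scalar recursions control the size of the error, its distance from the subspace, and its second moment along each eigendirection. Together they prove both performance expressions of [1], with a remainder of the order known for the uncorrected algorithm [3].
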